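\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\emb}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\kk}{\bar k}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Every Graph Has a Geometric Model\\ of Polylogarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to judge a graph embedding is to build a geometric random graph on it and compare the numbers of edges within and between sets of vertices with those of the original graph. This is the principle behind the divergence score of Kami\'nski, Pra\l{}at and Th\'eberge. It leaves open whether a good embedding exists, and in which dimension.

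We show that one exists for every connected graph with $n$ vertices and $m$ edges, and that it is good for all sets simultaneously. For fixed $2<p<\infty$, the graph is approximated spectrally, within a factor $1\pm\eps$, by an unweighted geometric graph in $\ell_p$ whose dimension is polynomial in $\log n$ and $1/\eps$. In Euclidean space, the Geometric Chung-Lu model with kernel $\exp(-d^\beta)$, $\beta>2$, matches all cuts up to $\eps m$ in dimension $O(\eps^{-4}\log n)$.

Both results fail for exponent $2$. For an explicit family of graphs and $\eps$ of order $\log^{-3}n$, Euclidean models need dimension $n^{\Omega(1)}$. This holds for geometric graphs, for $\exp(-d^\beta)$ with $\beta\le2$, and for all three kernels suggested with the divergence score, whatever the vertex weights.
\end{abstract}

\section{Introduction}

Geometric models explain a network by placing its vertices in a metric space so that close pairs tend to be adjacent~\cite{Hoff}. Graph embedding algorithms search for such positions, and their user has to choose the dimension. There is empirical evidence that for social networks it grows like $\log n$~\cite{Bonato}.

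If the positions must determine every edge, small dimension is out of reach. A random graph needs Euclidean dimension linear in $n$~\cite{RRS}, and so does $K_{n,n}$~\cite{Maehara}. The general positive results are for sparse graphs. Maximum degree $\Delta$ allows Euclidean dimension $O(\Delta^2\log n)$~\cite{FM}. Logistic models with two vectors per vertex need dimension $O(\Delta)$~\cite{CMST}, or $O(a^2)$ for arboricity $a$~\cite{CRR}. Plain dot products have further limitations~\cite{SSSG}.

Kami\'nski, Pra\l{}at and Th\'eberge~\cite{KPT} proposed a macroscopic test instead. They turn an embedding into a random graph, the Geometric Chung-Lu (GCL) model, and compare its expected edge counts with the true ones on a partition into communities. The resulting divergence score ranks the embeddings at hand, but it does not say what could be achieved.

\medskip

This paper asks which graphs have a low-dimensional embedding that passes this test for \emph{every} partition. The answer is that all graphs do, provided that the norm or the kernel is chosen correctly. A wrong choice raises the required dimension from polylogarithmic to polynomial in $n$, and the customary Euclidean choices are wrong in this sense.

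Two classical tools come close to this question. Weak regularity~\cite{FK} approximates cuts by a block model. Its extensions with boundedly many blocks and error $\eps m$ need hypotheses on the graph~\cite{BR,BV}. Spectral sparsification~\cite{SS} applies to every graph, but it produces edge weights much larger than one, which are not probabilities. The closest geometric results concern bipartite graphs. David, Karthik and Laekhanukit~\cite{DKL} realized $K_{n,n}$ in dimension $O(\log n)$ in $\ell_p$ for $p>2$. Karthik and Manurangsi~\cite{KM} realized certain bipartite graphs with $n^{2-\delta}$ edges in polylogarithmic Euclidean dimension. To our knowledge, no polylogarithmic bound was known for approximating an arbitrary graph by a geometric one.

\medskip

Section~\ref{sec:framework} defines the model and states the results. Section~\ref{sec:construction} gives the main construction, and Section~\ref{sec:future} lists open problems. The upper bounds are proved in Appendix~\ref{apdx:suff} and the lower bound in Appendix~\ref{apdx:nec}.

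\section{General Framework}\label{sec:framework}

Throughout, $G$ is a connected simple graph on $V=[n]$ with $m\ge1$ edges, and $0<\eps<1$. Logarithms are natural. The letters $C$ and $c$ denote positive constants, which are absolute unless a subscript $p$ or $\beta$ is shown.

\subsection{Geometric Chung-Lu Model}

Take an embedding $\emb:V\to\R^k$ with pairwise distances $d_{ij}$, a nonincreasing kernel $g$, and weights $x_i>0$. The GCL model joins $i\ne j$ with probability
\[
P_{ij}=\min\{1,\;x_ix_j\,g(d_{ij})\}.
\]
Three kernels are suggested in~\cite{KPT}, each with a parameter $\alpha$:
\begin{equation}\label{eq:kernels}
d^{-\alpha},\qquad e^{-\alpha d},\qquad \Big(\frac{d_{\max}-d}{d_{\max}-d_{\min}}\Big)^{\alpha}.
\end{equation}
Here $d_{\min}$ and $d_{\max}$ are the extreme distances in the embedding. We call the last one the \emph{default kernel}, since it is the one used there. Unit weights and $g(d)=\one[d\le r]$ give the \emph{geometric graph} of radius $r$.

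\medskip\noindent\textit{Note:} Our definition differs from~\cite{KPT} in two ways. We cap the probabilities at one. We also leave the weights free instead of solving the degree equations exactly. Our spectral approximations match every expected degree within a factor $1\pm\eps$, and our lower bound covers all weights.

\subsection{Quality of a Fit}

A \emph{weighting} $P$ assigns a number $P_e\in[0,1]$ to each pair $e=ij$ of distinct vertices. Graphs are $0/1$ weightings. Let $L_P$ be the Laplacian of $P$, and let $P(S,T)=\sum_{i\in S,\,j\in T,\,i\ne j}P_{ij}$. We call $P$
\begin{itemize}
\item a \emph{cut $\eps$-approximation} of $G$ if $|P(S,T)-G(S,T)|\le\eps m$ for all $S,T\subseteq V$;
\item a \emph{spectral $\eps$-approximation} of $G$ if $(1-\eps)L_G\preceq L_P\preceq(1+\eps)L_G$.
\end{itemize}
A spectral $\eps$-approximation preserves every degree and every cut, however small, within a factor $1\pm\eps$. Writing the adjacency matrix as the degree matrix minus the Laplacian shows that it is also a cut $3\eps$-approximation.

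It also controls the score of~\cite{KPT}. For a partition, that score averages two Jensen--Shannon divergences between $G$ and the model. One compares the distributions of internal edges over the parts, and the other the distributions of external edges over pairs of parts. For a spectral $\eps$-approximation this average is $O(\eps\sqrt\ell)$ for \emph{every} partition into $\ell\ge2$ parts that keeps at least half of the edges internal (Appendix~\ref{sec:score}).

\subsection{Results}

\begin{theorem}\label{thm:lp}
Fix $2<p<\infty$. For every $G$ and $\eps$ there are $k\le C_p\,\eps^{-13}\log^{11}n$, an embedding $\emb:V\to\{-1,0,1\}^k$, and $r>0$ with the following property. For every $\rho\in[r,(1+1/k)r]$, the $\ell_p$ geometric graph of radius $\rho$ is a spectral $\eps$-approximation of $G$.
\end{theorem}

\begin{corollary}\label{cor:kernels}
With this embedding and $\ell_p$ distances, each kernel in~\eqref{eq:kernels}, with a suitable $\alpha$ and equal weights, gives a spectral $2\eps$-approximation of $G$.
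\end{corollary}

\noindent\textit{Note:} The value of $\alpha$ grows with $n$, whereas the experiments in~\cite{KPT} use $\alpha\le10$. The dimension in Theorem~\ref{thm:lp} cannot be $o(\log n)$. Indeed, a graph approximating a star with $\eps\le1/2$ contains an induced star with at least $(n-1)/2$ leaves, and a volume bound gives $3^k\ge(n-1)/2$.

\medskip

In Euclidean space, the vertex weights can replace the change of norm.

\begin{theorem}\label{thm:euclid}
Fix $\beta>2$. For every $G$ and $\eps$, some Euclidean GCL model with kernel $g(d)=\exp(-d^\beta)$ is
\begin{itemize}
\item[(i)] a cut $\eps$-approximation of $G$, in dimension at most $C_\beta\,\eps^{-4}\log n$;
\item[(ii)] a spectral $\eps$-approximation of $G$, in dimension at most $C_\beta(\eps^{-1}\log n)^{40}$.
\end{itemize}
\end{theorem}

For the lower bound, let $G_D$ be the graph on the $n=10^D$ decimal strings of length $D$ in which two strings are adjacent if they differ in every position.

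\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all large $D$. Suppose that a Euclidean GCL model in $\R^k$ is a cut $\eps$-approximation of $G_D$ with $\eps\le c/\log^3n$. Then $k\ge n^c$ in each of these cases:
\begin{itemize}
\item[(a)] $g$ is continuous and strictly decreasing to $0$, and $s\mapsto\log g(\sqrt s)$ is convex (we allow $g(0)=\infty$);
\item[(b)] $g$ is the default kernel, with any $\alpha\ge0$;
\item[(c)] all weights are equal and $g$ is any nonincreasing kernel.
\end{itemize}
\end{theorem}

Case (a) includes the first two kernels in~\eqref{eq:kernels} and $\exp(-d^\beta)$ for $0<\beta\le2$. Thus the kernel $\exp(-d^\beta)$ fits all graphs in Euclidean dimension polynomial in $\log n$ and $1/\eps$ \emph{if and only if} $\beta>2$. Case (c) shows that Theorem~\ref{thm:lp} is false for $p=2$.

\section{Construction}\label{sec:construction}

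\subsection{Intuition Behind the Construction}

We cannot afford to store the edges of $G$, so we look for different edges with the same cuts. Imagine an adversary who points out where a candidate has too little or too much weight. The best reply is a threshold rule: keep a pair if it helps more with the deficits than it harms with the excesses. At equilibrium this rule approximates $G$, and the adversary's strategy supplies coordinates that describe it.

Two difficulties remain. The equilibrium is fractional, and independent rounding would destroy its short description, so we round with noise that has a short description itself. The rule also contains both attraction and repulsion, as in~\cite{PB}. The exponents $p>2$ and $\beta>2$ are what allow a distance to express repulsion.

\subsection{Algorithm}\label{sec:algorithm}

For a pair $e=ij$, put $b_e=(L_G^+)^{1/2}(\one_i-\one_j)$ and $B_e=b_eb_e^\top$. Then $R_e=\|b_e\|^2\le n$ is the effective resistance of $e$. Let $\Sigma(P)=\sum_eP_eB_e$, acting on the vectors with coordinate sum zero. Then $\Sigma(G)=I$, and $P$ is a spectral $\eps$-approximation exactly when $\|\Sigma(P)-I\|\le\eps$.

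For a symmetric matrix $M$, let $\gamma_2(M)$ be the least value of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over Euclidean vectors with $M_{ij}=\langle u_i,v_j\rangle$ for all $i\ne j$. This quantity is subadditive. Steps 1--4 establish the following statement.

\begin{proposition}\label{prop:margin}
There is a symmetric matrix $M$ with $\gamma_2(M)\le K:=C\eps^{-13/2}\log^5n$ such that every weighting $P$ with
\[
\one[M_e\ge1]\le P_e\le\one[M_e\ge-1]\qquad\text{for all } e
\]
is a spectral $\eps$-approximation of $G$. Moreover, $V$ can be coloured with at most $C\eps^{-13}\log^{10}n$ colours so that the monochromatic pairs with $M_e\ge-1$ form a graph $H$ with $\|\Sigma(H)\|\le\eps$.
\end{proposition}

It suffices to prove this with errors $O(\eps)$, for $\eps$ below a small absolute constant. If $\eps<1/n$, take $M=2$ on edges and $M=-2$ on non-edges, and give all vertices distinct colours. So assume $\eps\ge1/n$; in particular, $n$ is large. Set
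\[
h=\lceil3\eps^{-2}\log n\rceil,\qquad q=\Big\lceil\Big(\frac{h\log n}{\eps}\Big)^2\Big\rceil,\qquad \tau=\frac1{q\log n},\qquad \tau'=\frac{\eps\tau}{12\log n}.
\]
Let $\zeta$ be a $\mathrm{Bin}(h,1/2)$ random variable.

\medskip\noindent\textbf{Step 1:} Let $F$ consist of the edges of $G$ with $R_e>\tau'$, and let $G_0=G\setminus F$.\\
\textit{Note:} The graph $F$ is sparse and will be represented exactly.

\medskip\noindent\textbf{Step 2:} Consider the following game. The minimizer chooses $X,Y\succeq0$ with $\tr X+\tr Y\le1$. Write
\[
X_e=n^{-4}+b_e^\top Xb_e,\qquad Y_e=n^{-4}+b_e^\top Yb_e,\qquad \kappa_e=\exp\big(-12(1-\exp(-R_e/\tau))\log n\big).
\]
The maximizer chooses a function $f_e:\{0,\dots,h\}\to[0,1]$ for each pair $e\notin F$. The payoff is
\[
\Phi=\sum_{e\notin F}\E\Big[f_e(\zeta)\big(\kappa_e\exp(\eps\zeta/h)X_e-Y_e\big)\Big]-\sum_{e\in G_0}(X_e-Y_e).
\]
It is affine in each strategy, so there is a saddle point. Fix one and define, for every pair,
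\[
t_e=\frac h\eps\log\frac{Y_e}{\kappa_eX_e}.
\]
\textit{Note:} Semidefinite duality between spread-out approximations of a graph and its embeddings appears in the work of Hardt, Srivastava and Tulsiani~\cite{HST}. The factor $\kappa_e$ excludes pairs of large resistance. Binomial noise smooths the threshold, as it does in differential privacy~\cite{Dwork}.

\medskip\noindent\textbf{Step 3:} For each $s\in[h]$, independently choose a uniform colouring $c^s:V\to\mathbb Z_q$ and a uniform function $W^s:\mathbb Z_q\to\{0,1\}$. Let
\[
Z_{ij}=\sum_{s=1}^hW^s(c^s_i+c^s_j).
\]
\textit{Note:} Each entry is distributed as $\zeta$, although the entries are highly dependent. Sparsification with limited independence was studied in~\cite{DMVZ}. Here we need noise of small $\gamma_2$ norm.

\medskip\noindent\textbf{Step 4:} With $J=1+\max_e|t_e|$, let $M_e=Z_e-t_e+J\cdot\one[e\in F]$.

\medskip\noindent\textbf{Step 5:} Write $M$ as an average of attractive and repulsive sign patterns, sample $O(K^2\log n)$ of them, and spend three coordinates on each (Appendix~\ref{sec:lp}).

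\subsection{Illustration}

The complete bipartite graph shows where the exponent $2$ comes from. As in~\cite{DKL}, give each side its own block of $N$ coordinates and fill it with random signs. The $p$th power of the distance is $2N$ between the sides and about $2^{p-1}N$ within a side. The sides repel themselves exactly when $p>2$.

In Euclidean space, place nearly orthogonal points on a sphere of radius $S$ and give them weight $\exp(S^\beta)$. For two of them, $\log(x_ix_jg(d_{ij}))$ is about $(2-2^{\beta/2})S^\beta$, which is negative exactly when $\beta>2$. Their connections to points near the centre can still be adjusted freely. Nesting such spheres leads to Theorem~\ref{thm:euclid}.

\section{Future Directions}\label{sec:future}

We have not optimized the exponents. The natural target for Theorem~\ref{thm:lp} is dimension $O_\eps(\log n)$. Theorem~\ref{thm:lower} shows that the usual Euclidean models need dimension $\exp(\Omega(\eps^{-1/3}))$ in the worst case. It does not rule out Euclidean geometric graphs of dimension $O_\eps(\log n)$ for fixed $\eps$. The cases $p<2$ and $p=\infty$ are also open.

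The embeddings in Theorem~\ref{thm:euclid} use very different scales. It would be useful to know whether lighter-tailed kernels or larger $p$ improve the scores of real networks at moderate precision.

\appendix

\section{Appendix --- Polylogarithmic Dimension is Sufficient}\label{apdx:suff}

We keep the notation of Section~\ref{sec:algorithm}. Observe that $h\le n^3$ and $q\le n^9$.

\subsection{Thresholds}

Define $P^+_e=\Pr(\zeta\ge t_e-1)$ and $P^-_e=\Pr(\zeta\ge t_e+1)$ for $e\notin F$, and let both vanish on $F$.

\begin{lemma}\label{lem:game}
Both $P^+$ and $P^-$ vanish on pairs with $R_e>\tau$, and $\|\Sigma(P^\pm)-\Sigma(G_0)\|=O(\eps)$.
\end{lemma}

\begin{proof}
The numbers $X_e,Y_e$ lie in $[n^{-4},2n]$, so their ratio lies in $[n^{-6},n^6]$. If $R_e>\tau$, then $\kappa_e\le n^{-7}$ and $t_e\ge(h/\eps)\log n>h+1$. This proves the first claim.

For $e\in G_0$ we have $\kappa_e\ge1-\eps$. The strategy $f_e\equiv\one[e\in G_0]$ therefore guarantees $\Phi\ge-\eps\sum_{e\in G_0}X_e\ge-2\eps$. Let $f$ be the saddle strategy and put $P_e=\E f_e(\zeta)$, with $P=0$ on $F$. For every admissible $X',Y'$,
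\[
-2\eps\le\Phi(f;X',Y')\le\big\langle X',\exp(\eps)\Sigma(P)-\Sigma(G_0)\big\rangle-\big\langle Y',\Sigma(P)-\Sigma(G_0)\big\rangle+\eps.
\]
Take one of $X',Y'$ to be a rank-one projection and the other to be zero. This gives $\Sigma(P)\preceq\Sigma(G_0)+3\eps I$ and $\exp(\eps)\Sigma(P)\succeq\Sigma(G_0)-3\eps I$. Hence $\|\Sigma(P)-\Sigma(G_0)\|=O(\eps)$.

Since $f$ is a best reply, $f_e(z)=1$ for $z>t_e$ and $f_e(z)=0$ for $z<t_e$. Thus $P^-\le P\le P^+$. For $0\le z\le(\frac12+\eps)h$,
\[
\frac{\Pr(\zeta=z)}{\Pr(\zeta=z+1)}=\frac{z+1}{h-z}\le1+O(\eps),
\]
while $\Pr(\zeta>(\frac12+\eps)h)\le n^{-6}$ by Hoeffding's inequality. Shifting the threshold twice yields $P^+_e\le(1+O(\eps))P_e^-+O(n^{-6})$. As $\sum_e\|B_e\|\le n^3$, we get $\|\Sigma(P^+)-\Sigma(P^-)\|=O(\eps)$.
\end{proof}

\subsection{Rounding}

We use the following consequence of the matrix Freedman inequality~\cite{Tropp}. Let $A_1,A_2,\dots$ be a finite adapted sequence of positive semidefinite matrices of order at most $n$. Suppose that $\|A_i\|\le\rho$ and $\|\sum_i\E_{i-1}A_i\|\le\mu$ almost surely, where $\E_{i-1}$ conditions on the past. Then, with probability at least $1-n^{-20}$,
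\begin{equation}\label{eq:freedman}
\Big\|\sum_i(A_i-\E_{i-1}A_i)\Big\|\le C\big(\sqrt{\rho\mu\log n}+\rho\log n\big).
\end{equation}
In particular, $\|\sum_iA_i\|=O(\mu+\rho\log n)$.

\begin{lemma}\label{lem:colour}
Let $P$ be a weighting supported on pairs with $R_e\le\tau$, with $\|\Sigma(P)\|\le3$. Let $\sigma$ be an involution of $\mathbb Z_q$, and let $c:V\to\mathbb Z_q$ be uniformly random. With probability at least $1-n^{-18}$, the restriction $P'$ of $P$ to the pairs with $c_j=\sigma(c_i)$ satisfies $\|\Sigma(P')\|=O(q^{-1}\log n)$.
\end{lemma}

\begin{proof}
Write $\Sigma(P')=\sum_iA_i$, where $A_i=\sum_{j<i}P_{ij}\one[c_j=\sigma(c_i)]B_{ij}$. Given $c_i$, the terms of $A_i$ are independent and have norm at most $\tau$, and their total mean has norm at most $3/q$. By~\eqref{eq:freedman}, $\|A_i\|\le C/q$ with probability at least $1-n^{-20}$.

Replace $A_i$ by zero when this fails, and reveal $c_1,c_2,\dots$ in order. The conditional mean of the $i$th matrix is at most $q^{-1}\sum_{j<i}P_{ij}B_{ij}$ in the semidefinite order. Now apply~\eqref{eq:freedman} with $\rho=C/q$ and $\mu=3/q$.
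\end{proof}

\begin{lemma}\label{lem:round}
Let $H^\pm=\{e\notin F:Z_e\ge t_e\mp1\}$. With positive probability, both graphs satisfy $\|\Sigma(H^\pm)-\Sigma(P^\pm)\|=O(\eps)$.
\end{lemma}

\begin{proof}
Fix the sign. Let $P^s_e$ be the conditional probability that $e\in H^\pm$, given the first $s$ rounds of Step 3. Then $P^0=P^\pm$ and $P^h=H^\pm$, and every $P^s$ is supported on pairs with $R_e\le\tau$.

Condition on the first $s-1$ rounds and suppose that $\|\Sigma(P^{s-1})\|\le3$. Reveal $c^s$, and split the pairs into $q$ classes according to $a=c^s_i+c^s_j$. Apply Lemma~\ref{lem:colour} with each $\sigma(x)=a-x$. Except with probability $qn^{-18}$, every class contributes a matrix of norm $O(q^{-1}\log n)$ to $\Sigma(P^{s-1})$.

For $e$ in class $a$, the value $P^s_e$ depends only on the fair bit $W^s(a)$ and has mean $P^{s-1}_e$. Hence $0\le P^s_e\le2P^{s-1}_e$. The contributions of the classes to $\Sigma(P^s)$ are thus independent and have norm $O(q^{-1}\log n)$. By~\eqref{eq:freedman}, except with probability $n^{-20}$,
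\[
\|\Sigma(P^s)-\Sigma(P^{s-1})\|=O(q^{-1/2}\log n)=O(\eps/h).
\]
Since $\eps$ is small, the bound $\|\Sigma(P^s)\|\le3$ persists by induction. Sum over $s$. The total failure probability for both signs is less than $n^{-5}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:margin}}

Fix $Z$ as in Lemma~\ref{lem:round}. By Step 4, $\{M\ge1\}=F\cup H^-$ and $\{M\ge-1\}=F\cup H^+$. Lemmas~\ref{lem:game} and~\ref{lem:round} show that both are spectral $O(\eps)$-approximations of $G$. So is every weighting between them. We now bound the three parts of $M$.

Each summand of $Z$ is the inner product of the basis vector $\one_{c_i}\in\R^q$ with the vector $(W(a+c_j))_{a}$. Hence $\gamma_2(Z)\le h\sqrt q$.

For any Euclidean vectors $u_i$, the matrix $\exp(-\|u_i-u_j\|^2)$ is positive semidefinite with unit diagonal, so its $\gamma_2$ norm is at most one. This gives $\gamma_2(\log\kappa)=O(\log n)$. Following Schoenberg~\cite{Schoenberg}, the identity
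\[
\log(1+a)=\int_0^\infty(1-e^{-sa})e^{-s}\,\frac{ds}s
\]
shows that $\log(1+\|u_i-u_j\|^2)=\|v_i-v_j\|^2$ for some vectors with $v_1=0$. The matrix $\log(n^4X_e)$ has this form, and its entries are $O(\log n)$. Expanding $\|v_i-v_j\|^2$ shows that its $\gamma_2$ norm is $O(\log n)$. The same holds for $Y$. Therefore $\gamma_2(t)$ and $J$ are both $O(\eps^{-1}h\log n)$.

For nonempty $S\subseteq V$, the sum of $B_e$ over the edges of $G$ inside $S$ is at most $I$ and has rank less than $|S|$. Taking traces, $F$ has fewer than $|S|/\tau'$ edges inside $S$. So the vertices can be ordered with each having at most $2/\tau'$ earlier neighbours in $F$. Splitting the adjacency matrix into its two triangular parts gives $\gamma_2(F)\le2\sqrt{2/\tau'}$.

Since $q=O(\eps^{-6}\log^4n)$ and $1/\tau'=O(\eps^{-7}\log^6n)$, these bounds add up to $\gamma_2(M)=O(\eps^{-13/2}\log^5n)$.

Finally, apply Lemma~\ref{lem:colour} to $H^+$ with $\sigma$ the identity. Refine the resulting colouring by a proper colouring of $F$ with at most $2/\tau'+1$ colours. This gives the last assertion. \qed

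\subsection{Proofs of Theorem~\ref{thm:lp} and Corollary~\ref{cor:kernels}}\label{sec:lp}

Grothendieck's inequality, whose constant is less than $2$, has the following dual form (see~\cite{AN}). If $\gamma_2(M)\le K$, then there are jointly distributed random vectors $\sigma,\sigma'\in\{\pm1\}^n$ with
\begin{equation}\label{eq:groth}
M_{ij}=2K\,\E\,\sigma_i\sigma'_j\qquad(i\ne j).
\end{equation}
Put $a=(\sigma+\sigma')/2$ and $b=(\sigma-\sigma')/2$, and replace their zero entries by independent fair signs. Since $M$ is symmetric, $M_{ij}=2K\,\E(a_ia_j-b_ib_j)$ for $i\ne j$.

Let $\theta=2^{p-2}-1>0$. Independently take a Bernoulli variable $\xi$ of mean $\theta/2^{p-1}$ and fair signs $\xi_1,\dots,\xi_n$. Assign to vertex $i$ the block $(\xi a_i,\xi_i,0)$ if $b_i=1$, and $(\xi a_i,0,\xi_i)$ otherwise.

Given $a$ and $b$, consider the expected $p$th power of the distance between the blocks of $i$ and $j$. The first coordinate contributes $\theta(1-a_ia_j)$. The other two contribute $2^{p-1}$ if $b_i=b_j$ and $2$ otherwise, which equals $2^{p-2}+1+\theta b_ib_j$. The overall expectation is therefore $2^{p-1}-\theta M_{ij}/(2K)$.

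Concatenate $N=\lceil C_pK^2\log n\rceil$ independent blocks. By Hoeffding's inequality, with positive probability all pairs satisfy
\[
\Big|\frac{d_{ij}^p}N-2^{p-1}+\frac{\theta M_{ij}}{2K}\Big|\le\frac\theta{4K}.
\]
Let $k=3N$ and $r^p=2^{p-1}N$. If $M_{ij}\ge1$, then $d_{ij}\le r$. If $M_{ij}<-1$, then $d_{ij}>(1+1/k)r$, provided that $C_p$ is large. Proposition~\ref{prop:margin} now gives the theorem.

For the corollary, choose equal weights $x$ with $x^2g(r)=1$. Take $\alpha$ so large that $x^2g(d)\le\eps n^{-3}$ at all occurring distances $d>(1+1/k)r$. The model is then entrywise within $\eps n^{-3}$ of a weighting covered by Proposition~\ref{prop:margin}, and $\sum_e\|B_e\|\le n^3$. For the default kernel this argument needs $r<d_{\max}$. If $r\ge d_{\max}$, the geometric graph is complete, and we take $\alpha=0$ and $x=1$. \qed

\subsection{Proof of Theorem~\ref{thm:euclid}}

\begin{lemma}\label{lem:spheres}
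Fix $\beta>2$. Let $\Theta$ be a symmetric matrix of rank at most $s$, with $s\ge1$, and colour $V$ with $\chi$ colours. Consider the weighting that equals $\min\{1,\exp(\Theta_e)\}$ on bichromatic pairs and $0$ on monochromatic pairs. It is a limit of Euclidean GCL models with kernel $\exp(-d^\beta)$ in dimension $C_\beta(\chi^2s+\chi\log n)$.
\end{lemma}

\begin{proof}
Write $\Theta_{ij}=\langle u_i,v_j\rangle$ in $\R^s$. Put $\rho=1-2^{2/\beta-1}>0$ and $S=4\chi/\rho$. For colours $a,b\in[\chi]$, let $S_a=S^a$ and
\[
f_{ab}(y)=S_a^\beta+S_b^\beta-(S_a^2+S_b^2-2S_aS_by)^{\beta/2}.
\]
We have $f_{aa}(y)<0$ for $y<\rho$. For $a\ne b$, the number $(S_a^\beta+S_b^\beta)^{2/\beta}$ lies between $\max(S_a,S_b)^2$ and $S_a^2+S_b^2$. So $f_{ab}$ has a zero $y_{ab}\in[0,1/(2S)]$, where its derivative $D_{ab}$ is positive.

For small $\eta>0$ we construct unit vectors $\omega_i$. Each pair of colours $a<b$ gets a block of $s+1$ coordinates. In it, a vertex $i$ of colour $a$ receives $(\sqrt{y_{ab}},\sqrt{\eta/D_{ab}}\,u_i)$, a vertex $j$ of colour $b$ receives $(\sqrt{y_{ab}},\sqrt{\eta/D_{ab}}\,v_j)$, and all other vertices receive zero. Each vertex has now used squared length at most $\chi/(2S)+O(\eta)\le\rho/4$.

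Each colour also gets a private block of $C_\beta\log n$ coordinates. Its vertices receive there unit vectors with pairwise inner products at most $\rho/2$, which random sign vectors provide. Scale these down so that $\|\omega_i\|=1$. Then $\langle\omega_i,\omega_j\rangle=y_{ab}+\eta\Theta_{ij}/D_{ab}$ for distinct colours $a,b$, and $\langle\omega_i,\omega_j\rangle\le3\rho/4$ for equal colours.

For $i$ of colour $a$, let $\emb(i)=\eta^{-1/\beta}S_a\omega_i$ and $x_i=\exp(S_a^\beta/\eta)$. Then
\[
\log\big(x_ix_jg(d_{ij})\big)=f_{ab}(\langle\omega_i,\omega_j\rangle)/\eta.
\]
As $\eta\to0$, this tends to $\Theta_{ij}$ if $a\ne b$ and to $-\infty$ if $a=b$.
\end{proof}

For (i) we use the familiar boosting proof of weak regularity (compare~\cite{FK,TTV}), with an exponential potential. Let $\psi(y)=\exp(y)$ for $y\le0$ and $\psi(y)=1+y$ for $y>0$. The potential
\[
\sum_e\psi(\Theta_e)-\sum_{e\in G}\Theta_e
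\]
is nonnegative. Start with all entries of $\Theta$ equal to $-2\log n$, where it is at most $1+2m\log n$.

Put $Q_e=\psi'(\Theta_e)=\min\{1,\exp(\Theta_e)\}$. Let $S,T$ maximize $\Delta=|Q(S,T)-G(S,T)|$. Comparison with $S=T=V$ gives $\sum_eQ_e\le m+\Delta/2$. If $\Delta>\eps m$, add to $\Theta$ the matrix $\pm\frac\lambda2(\one_S\one_T^\top+\one_T\one_S^\top)$, with $\lambda=\eps/9$ and the descending sign. Since $\psi''(y+u)\le3\psi'(y)$ for $|u|\le1$ (away from the point $y+u=0$), the potential changes by at most
\[
-\lambda\Delta/2+\tfrac32\lambda^2(m+\Delta/2)\le-\lambda\Delta/4\le-\eps^2m/36.
\]
So the process stops with a matrix of rank $O(\eps^{-2}\log n)$ for which $Q$ is a cut $\eps$-approximation. Some colouring with $\lceil1/\eps\rceil$ colours has monochromatic weight at most $\eps\sum_eQ_e\le2\eps m$. Lemma~\ref{lem:spheres} then gives a cut $O(\eps)$-approximation in the required dimension.

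For (ii), average $O(K^2\log n)$ samples of $K(\sigma\sigma'^\top+\sigma'\sigma^\top)$ from~\eqref{eq:groth}. By Hoeffding's inequality we obtain a symmetric matrix $M'$ of rank $O(K^2\log n)$ that is within $1/2$ of $M$ off the diagonal. Apply Lemma~\ref{lem:spheres} to $\Theta=\lambda M'$ and the colouring from Proposition~\ref{prop:margin}. The value $\min\{1,\exp(\Theta_e)\}$ equals $1$ if $M_e\ge1$, and it tends to $0$ as $\lambda\to\infty$ if $M_e<-1$. Deleting the monochromatic pairs adds error at most $\eps$. We get a spectral $3\eps$-approximation in dimension $C_\beta\eps^{-39}\log^{31}n$. Rescaling $\eps$ finishes both parts. \qed

\subsection{The Divergence Score}\label{sec:score}

Let $P$ be a spectral $\eps$-approximation, and contract each of the $\ell$ parts. Let $E$ be the difference of the two contracted Laplacians, and let $\Delta$ be the diagonal matrix of the cut sizes of the parts in $G$. Then $-2\eps\Delta\preceq E\preceq2\eps\Delta$. By Cauchy--Schwarz,
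\[
\sum_{a,b}|E_{ab}|\le\|\Delta^{-1/2}E\Delta^{-1/2}\|_F\,\tr\Delta\le2\eps\sqrt\ell\,\tr\Delta.
\]
So the external counts have relative $\ell_1$ error $O(\eps\sqrt\ell)$. An internal count is half of the volume of the part minus half of its cut, so the internal counts have total error at most $2\eps m$. Normalizing a vector at most doubles its relative error, and the Jensen--Shannon divergence is at most the $\ell_1$ distance~\cite{Lin}. The bound $O(\eps\sqrt\ell)$ follows.

\section{Appendix --- Polynomial Dimension is Necessary}\label{apdx:nec}

We first find five large independent sets, joined almost completely in a cycle, in any approximation of $G_D$. We then show that low-dimensional Euclidean models contain no such configuration. Write $\kk=k+2$.

\subsection{Five Independent Sets}

\begin{lemma}\label{lem:five}
There is $c_0>0$ such that the following holds for large $D$. Let $P$ be a cut $\eps$-approximation of $G_D$, and let $H=\{e:P_e\ge1/2\}$. Then $H$ has disjoint independent sets $V_a$, $a\in\mathbb Z_5$, of size $\lfloor n^{c_0}\rfloor$, with no edges between $V_a$ and $V_{a+2}$. The five proportions of non-adjacent pairs between $V_a$ and $V_{a+1}$ sum to at most $120D\eps$.
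\end{lemma}

\begin{proof}
Here $2m=90^D$. Prescribing one digit in one position defines $10D$ independent sets of $G_D$, which together contain every non-edge. So $P$ has total weight at most $5D\eps m$ on non-edges. Its overall weight is within $\eps m/2$ of $m$. Consequently $H$ misses at most $12D\eps m$ edges of $G_D$, and $H$ has at most $3m$ edges. In particular, at most $4\cdot90^D$ ordered pairs of strings are equal or adjacent in $H$.

In each position independently, choose a uniform permutation of the digits. For class $a$, allow in that position the images of $4a,\dots,4a+3$ modulo $10$. Consecutive classes share no digit, and other distinct classes share two. Sample $V_a$ independently and uniformly from the strings allowed for class $a$.

By symmetry, two samples from consecutive classes form a uniform edge of $G_D$. By Markov's inequality, the last assertion holds with probability at least $1/2$.

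Any other two samples agree in each position independently, with probability $\pi\in\{1/4,1/8\}$. A given ordered pair of strings with $j$ agreements occurs with probability
\[
90^{-D}(1-\pi)^D\Big(\frac{9\pi}{1-\pi}\Big)^j.
\]
For $j\le0.255D$ this is at most $90^{-D}\,0.993^D$, because both $\frac34\cdot3^{0.255}$ and $\frac78(\frac97)^{0.255}$ are below $0.993$. More than $0.255D$ agreements occur with probability at most $\exp(-2\cdot0.005^2D)$. So the two samples are equal or adjacent in $H$ with probability at most $n^{-3c_0}$, for a suitable $c_0>0$. A union bound finishes the proof.
\end{proof}

\subsection{Separated Families of Points}

For a finite family $A$ of points, let $\Var(A)$ be the mean squared distance to its centroid. It is half of the mean squared distance between two independent uniform members. We start with a bound of Rankin's type.

\begin{lemma}\label{lem:rankin}
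Suppose that a family $A$ in $\R^k$ has at least $\kk^3$ members, with pairwise squared distances at least $T\ge0$. Then $\Var(A)\ge\frac T2(1+\kk^{-2})$. In particular, $\R^k$ does not contain $\kk^3$ unit vectors with pairwise inner products at most $1/(2\kk^2)$.
\end{lemma}

\begin{proof}
Any $\kk$ members have an affine dependence $\nu$, which we scale so that $\sum_i\nu_i^2=1$. Then $\sum_{i\ne j}\nu_i\nu_j(d_{ij}^2-T)=T$. Since $\nu_i\nu_j\le1/2$, we get $\sum_{i\ne j}(d_{ij}^2-T)\ge2T$. Averaging over all choices of $\kk$ members gives
\[
2\Var(A)\ge(1-1/|A|)\,T\,(1+2\kk^{-2})\ge T(1+\kk^{-2}).
\]
For the unit vectors, taking $T=2-\kk^{-2}$ would give $\Var(A)>1$, which is impossible.
\end{proof}

The next lemma is a triangle inequality for large separated families.

\begin{lemma}\label{lem:three}
There are $C_1,c_1>0$ such that the following holds. Let $T_{ab}=T_{ba}\in[0,4]$ for $a,b\in[3]$, and let $0<\delta\le T_{22}/(2000\kk^2)$. Let $A_1,A_2,A_3$ be families of at least $C_1\delta^{-3}$ points each in the unit ball of $\R^k$. Suppose that
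\begin{itemize}
\item distinct members of $A_a$ are at squared distance at least $T_{aa}-\delta$;
\item all pairs in $A_1\times A_3$ are at squared distance at least $T_{13}-\delta$;
\item for $ab\in\{12,23\}$, all but a proportion $\eta\le c_1/\log^2(1/\delta)$ of the pairs in $A_a\times A_b$ are at squared distance at most $T_{ab}+\delta$.
\end{itemize}
Then the numbers $s_{ab}=T_{ab}-\frac12(T_{aa}+T_{bb})$ satisfy
\[
s_{12}>0,\qquad s_{23}>0,\qquad s_{13}<(\sqrt{s_{12}}+\sqrt{s_{23}})^2.
\]
\end{lemma}

\begin{proof}
For $X\subseteq A_a$ with $|X|\ge|A_a|/2$, define $\theta(X)=\Var(X)-T_{aa}/2+\delta$. Since $\Var(X)\ge\frac12(1-1/|X|)(T_{aa}-\delta)$, we have $\delta/4\le\theta(X)\le2$. For $a=2$, Lemma~\ref{lem:rankin} gives $\theta(X)\ge600\delta$.

\medskip\noindent\emph{Stable subfamilies.}
Let $\Lambda=\lceil3\log(8/\delta)\rceil$. Among these subfamilies of $A_a$, choose $X_a$ minimizing $\theta(X)|X|^{-\Lambda}$. Write $\vartheta_a=\theta(X_a)$, and let $\mu_a$ be the centroid of $X_a$. As $(3/2)^\Lambda>8/\delta$, comparison with $A_a$ shows that $|X_a|\ge\frac23|A_a|$. By minimality,
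\begin{equation}\label{eq:stable}
\text{deleting a proportion $u\le\tfrac14$ of $X_a$ leaves $\theta\ge(1-\Lambda u)\vartheta_a$.}
\end{equation}
Deleting one point $z$ lowers the variance by at least $(\|z-\mu_a\|^2-\Var(X_a))/(|X_a|-1)$. So~\eqref{eq:stable} implies $\|z-\mu_a\|^2\le\Var(X_a)+\Lambda\vartheta_a$. For distinct members $z,z'$ it follows that
\[
U:=\langle z-\mu_a,z'-\mu_a\rangle\le\Var(X_a)+\Lambda\vartheta_a-\tfrac12(T_{aa}-\delta)\le\rho:=2\Lambda\vartheta_a.
\]

Now let $z,z'$ be independent and uniform in $X_a$. Then $\E U=0$ and $\E U^3=\|\E(z-\mu_a)^{\otimes3}\|^2\ge0$. The expression
\[
(\rho-U)(\rho+U)^2=\rho^3+\rho^2U-\rho U^2-U^3
\]
is nonnegative for distinct members. It is at least $-256$ otherwise, since then $0\le U\le4$. As $\rho\ge\delta$, we obtain
\[
\E U^2\le\rho^2+\frac{256}{\rho|X_a|}\le2\rho^2.
\]
The left side is the squared Frobenius norm of the covariance matrix of $X_a$. Hence, by Cauchy--Schwarz, the function $U_{ab}(z,z')=\langle z-\mu_a,z'-\mu_b\rangle$ on $X_a\times X_b$ satisfies
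\[
\E U_{ab}^2\le\sigma_{ab}^2:=8\Lambda^2\vartheta_a\vartheta_b.
\]

\medskip\noindent\emph{Exceptional pairs.}
Fix $ab\in\{12,23\}$. Call a pair in $X_a\times X_b$ exceptional if its squared distance exceeds $T_{ab}+\delta$. Such pairs have proportion at most $3\eta$. Expanding the square gives functions $f,f'$ with
\[
\|z-z'\|^2=f(z)+f'(z')-2U_{ab}(z,z').
\]
Mark the $\lceil|X_a|/(10\Lambda)\rceil$ members of $X_a$ with the largest values of $f$. Do the same in $X_b$ with $f'$. If $c_1$ is small, the non-exceptional pairs with both points marked have proportion at least $1/(200\Lambda^2)$. One of them therefore has $|U_{ab}|\le15\Lambda\sigma_{ab}$. Consequently, all pairs of unmarked points satisfy
\[
f(z)+f'(z')\le T_{ab}+\delta+30\Lambda\sigma_{ab}.
\]

Do this for both values of $ab$, and delete all marked points. Denote the remaining families by $X'_a$, their centroids by $\mu'_a$, and put $\theta_a=\theta(X'_a)$. At most a proportion $2/(5\Lambda)$ of each family is deleted, so $\theta_a\ge\vartheta_a/2$ by~\eqref{eq:stable}. A remaining exceptional pair exceeds $T_{ab}+\delta$ by at most $30\Lambda\sigma_{ab}+2|U_{ab}|$. By Cauchy--Schwarz, the mean squared distance on $X'_a\times X'_b$ is at most
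\[
T_{ab}+\delta+O(\eta\Lambda+\sqrt\eta)\,\sigma_{ab}\le T_{ab}+\delta+\tfrac14\sqrt{\theta_a\theta_b},
\]
again provided that $c_1$ is small.

\medskip\noindent\emph{Triangle inequality.}
For any $a\ne b$, the mean squared distance on $X'_a\times X'_b$ equals
\[
\|\mu'_a-\mu'_b\|^2+\theta_a+\theta_b+\tfrac12(T_{aa}+T_{bb})-2\delta.
\]
For $ab\in\{12,23\}$ we have $\sqrt{\theta_a\theta_b}\ge\sqrt{150}\,\delta>12\delta$, and so
\[
\|\mu'_a-\mu'_b\|^2+\theta_a+\theta_b-\tfrac12\sqrt{\theta_a\theta_b}<s_{ab}.
\]
The second hypothesis gives $\|\mu'_1-\mu'_3\|^2+\theta_1+\theta_3>s_{13}$.

Choose unit vectors with $\omega_1\perp\omega_3$ and $\langle\omega_1,\omega_2\rangle=\langle\omega_2,\omega_3\rangle=1/4$. Put $y_a=(\mu'_a,\sqrt{\theta_a}\,\omega_a)$. The last inequalities say that
\[
\|y_1-y_2\|^2<s_{12},\qquad\|y_2-y_3\|^2<s_{23},\qquad\|y_1-y_3\|^2>s_{13}.
\]
The triangle inequality completes the proof.
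\end{proof}

\subsection{Convex Thresholds}

\begin{lemma}\label{lem:convex}
There are $C_2,c_2>0$ such that the following holds. Let $\Psi:\R\to[0,\infty)$ be convex and nondecreasing. Given $z_i\in\R^k$ and $\phi_i\in\R$, join $i$ and $j$ when $\|z_i-z_j\|^2<\Psi(\phi_i+\phi_j)$. Let $A,B$ be disjoint independent sets of size $N\ge C_2\kk^{24}$. Then more than a proportion $c_2/\log^2\kk$ of the pairs in $A\times B$ are non-adjacent.
\end{lemma}

\begin{proof}
Suppose that the proportion is $\eta\le c_2/\log^2\kk$. Let $T_i=\Psi(2\phi_i)$. Adjacent pairs have squared distance less than $(T_i+T_j)/2$, and non-adjacent pairs have squared distance at least $\min(T_i,T_j)$. The $T_i$ may have very different scales, so we first find a region in which they are comparable.

We claim that, in any independent set of neighbours of a vertex $v$, all but at most $\kk^3$ members satisfy
\begin{equation}\label{eq:near}
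\|z_i-z_v\|^2<\kk^2T_v.
\end{equation}
A neighbour violating~\eqref{eq:near} has $\phi_i>\phi_v$. For two such neighbours, convexity gives
\[
2\langle z_i-z_v,z_j-z_v\rangle<\Psi(\phi_i+\phi_v)+\Psi(\phi_j+\phi_v)-\Psi(\phi_i+\phi_j)\le T_v.
\]
So these vectors are nonzero, and their pairwise cosines are below $1/(2\kk^2)$. This is also true when $T_v=0$. Lemma~\ref{lem:rankin} proves the claim.

Call a vertex good if it is adjacent to at least $99\%$ of the other side. At least $99\%$ of each side is good. Let $v$ be a good vertex with $T_v$ smallest, and assume by symmetry that $v\in A$. The set $B'$ of its good neighbours in $B$ satisfying~\eqref{eq:near} has size at least $0.9N$. In particular $T_v>0$, and we rescale so that $T_v=1$.

The set $B'$ is independent and has diameter at most $2\kk$, so it contains a vertex $u$ with $T_u\le4\kk^2$. By the claim, some set $A'\subseteq A$ of size at least $0.9N$ lies within distance $2\kk^2$ of $z_u$. Thus $A'\cup B'$ lies in a ball of radius $3\kk^2$.

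Rescale this ball to the unit ball. Now $T_i\ge1/(9\kk^4)$ on $B'$. After discarding at most one vertex on each side, $T_i\le4$ on $A'\cup B'$. Let $\delta=1/(18000\kk^6)$. Split each side into at most $5/\delta$ classes, on each of which $T_i$ varies by at most $\delta$. Discard the classes with fewer than $\delta N/50$ members. At least $0.7N$ vertices remain on each side, so some classes $A_1\subseteq A'$ and $A_2\subseteq B'$ have a proportion at most $3\eta$ of non-adjacent pairs.

Let $T_{aa}$ be the minimum of $T_i$ on $A_a$. Put $A_3=A_1$, $T_{33}=T_{11}$, $T_{13}=0$, and $T_{12}=T_{23}=(T_{11}+T_{22})/2$. For suitable $C_2$ and $c_2$, Lemma~\ref{lem:three} applies. It gives $s_{12}>0$, whereas $s_{12}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that $k<n^c$, and take $H$ and the five sets from Lemma~\ref{lem:five}. By choosing $c$ small and $D$ large, we can make their size exceed any fixed multiple of $\kk^{26}$. We can also make $\eta=120D\eps$ smaller than any fixed multiple of $1/\log^2\kk$.

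\medskip\noindent\emph{Case (a).} The function $f(s)=-\log g(\sqrt s)$ is concave, strictly increasing and unbounded. Let $\Psi$ be its inverse, extended by zero below $f(0)$. It is convex and nondecreasing. With $\phi_i=\log(\sqrt2\,x_i)$, the edges of $H$ are the pairs with $f(d_{ij}^2)\le\phi_i+\phi_j$. After a slight increase of all $\phi_i$, they are exactly the pairs with $d_{ij}^2<\Psi(\phi_i+\phi_j)$. Lemma~\ref{lem:convex}, applied to $V_0$ and $V_1$, gives a contradiction.

\medskip\noindent\emph{Case (c).} The graph $H$ has the same form, with $\Psi$ constant.

\medskip\noindent\emph{Case (b).} For $\alpha=0$ the model equals the Gaussian one with all vertices at the same point, which is covered by (a). Let $\alpha>0$, and scale so that $d_{\max}=1$. The condition $P_{ij}\ge1/2$ reads $d_{ij}\le1-\lambda_i\lambda_j$, where $\lambda_i=(1-d_{\min})^{1/2}(\sqrt2\,x_i)^{-1/\alpha}$. After a slight decrease of all $\lambda_i$, the edges of $H$ are exactly the pairs with
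\[
d_{ij}^2<T(\lambda_i,\lambda_j),\qquad\text{where } T(\lambda,\mu)=\big(\max\{1-\lambda\mu,0\}\big)^2.
\]

Let $\delta=1/(11000\kk^2)$ and $J=\lceil100/\delta\rceil$. Sort each $V_a$ by $\lambda$ and cut it into $J$ consecutive groups of equal size, discarding fewer than $J$ vertices. Choose one group from each $V_a$ independently and uniformly.

The function $T$ is monotone in both arguments and takes values in $[0,1]$. Along any diagonal of a $J\times J$ grid of products of groups, its oscillations therefore sum to at most one. So its expected oscillation is at most $2/J$ on the product of two different chosen groups, and at most $1/J$ on the product of a chosen group with itself. By Markov's inequality, there is a choice for which all fifteen oscillations are at most $\delta$, and consecutive groups have a proportion at most $4\eta$ of non-adjacent pairs.

Represent each chosen group by its smallest value of $\lambda$. Every orientation of a $5$-cycle contains a directed path with two edges. Hence there are three consecutive groups $A_1,A_2,A_3$ whose representatives, renamed accordingly, satisfy $\lambda_1\le\lambda_2\le\lambda_3$. There are no edges between $A_1$ and $A_3$.

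Suppose first that $\lambda_2>3/4$. On $A_2\cup A_3$, put $\phi_i=-\log\lambda_i$, so that $\phi_i+\phi_j<\log2$. The function $(\max\{1-e^{-u},0\})^2$ is convex for $u\le\log2$, and we continue it along its tangent. Then Lemma~\ref{lem:convex} applies to $A_2$ and $A_3$, a contradiction.

Suppose now that $\lambda_2\le3/4$, and put $T_{ab}=T(\lambda_a,\lambda_b)$. Since $T_{22}\ge(7/16)^2$, Lemma~\ref{lem:three} applies. From $s_{23}>0$ we get $\lambda_2\lambda_3<1$. For $a<b$ define
\[
v_{ab}=\begin{cases}\big(\lambda_b-\lambda_a,\ (\lambda_b^2-\lambda_a^2)/\sqrt2\big)&\text{if }\lambda_b\le1,\\[2pt]
\big(1-\lambda_a\lambda_b,\ (1-\lambda_a^2)/\sqrt2\big)&\text{if }\lambda_b>1.\end{cases}
\]
With the quadratic form $Q(u,u')=u^2-u'^2$, direct expansion gives $s_{ab}=Q(v_{ab})$. In both cases
\[
v_{13}-v_{23}=\big(\max\{1,\lambda_3\}(\lambda_2-\lambda_1),\ (\lambda_2^2-\lambda_1^2)/\sqrt2\big),
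\]
so $Q(v_{13}-v_{23})\ge s_{12}>0$. Thus $v_{23}$ and $v_{13}-v_{23}$ both lie in the cone $u>|u'|$. On this cone $\sqrt Q$ is superadditive, being the geometric mean of $u+u'$ and $u-u'$. Therefore
\[
s_{13}\ge(\sqrt{s_{12}}+\sqrt{s_{23}})^2,
\]
which contradicts Lemma~\ref{lem:three}. \qed

\end{document}
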